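\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\K}{\mathbf{K}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\Da}{\mathrm{D}_a}
\newcommand{\Dn}{\mathrm{D}_{new}}
\newcommand{\Dt}{\mathrm{D}_{total}}
\newcommand{\Ma}{\mathrm{M}_a}
\newcommand{\Mt}{\mathrm{M}_{total}}

\begin{document}

\title[A short proof of the simplicity bubble theorem]
{A Short Proof of the Simplicity Bubble Theorem\\
for Formal-Theoretic Learning Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
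A bias toward simple data does not keep a learning algorithm from being
misled. According to the simplicity bubble theorem of Abrah\~ao, Zenil,
Porto, Winter, Wehmuth and D'Ottaviano, among the datasets above a certain
size there is an unpredictable deceiver whose algorithmic probability
dominates that of all the others, up to a factor that depends only on the
learning algorithm $\PP$. We give a short proof. It takes the first large
dataset on which $\PP$ succeeds, and then the first fresh data that refute
the learnt model and lead to a model with a large code. Chaitin's $\Omega$,
its incompressibility, and the ranking of models used in the original proof
are not needed. The argument works for every size threshold and gives the
explicit factor $2^{3\K(\PP)+\OO(1)}$. We take the premises and the notion
of unpredictability in the form in which the original proof uses them, and
we show by counterexamples that their stricter literal reading makes the
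existence claim false.
\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

Machine learning relies on the expectation that a model which fits the
available data will also fit the data still to come. No free lunch theorems
\cite{Wolpert} show that expectations of this kind need an assumption about
the source, and a common one is that simple datasets are more likely than
complex ones. Abrah\~ao et al.\ \cite{Bubble} studied this assumption in
its algorithmic form, the universal distribution. They concluded that large
datasets can still hold a learning algorithm in a \emph{simplicity bubble}:
the algorithm accepts a model, fresh data refute it, and the model that
replaces it carries information which the algorithm did not have.

In this article we give a short proof of their main result, Theorem~5.6 of
\cite{Bubble}, together with the existence result on which it rests,
Theorem~5.5 of \cite{Bubble}. Formally, the latter provides for a learning
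algorithm $\PP$ a dataset $\Dt=(\Da,\Dn)$ whose available part $\Da$ is an
unpredictable deceiver and satisfies
\begin{equation}\label{eqSource}
  |\Da|\;\geq\;k=BB\big(\K(\Dt)-\OO(\K(\PP))\big),
\end{equation}
where $\K$ is prefix complexity and $BB$ is a Busy Beaver function. The
former says that no dataset of size at least $k$ is more probable than
$\Dt$, except by a factor depending only on $\K(\PP)$. Our
Theorems~\ref{thmDeceiver} and~\ref{thmProbability} prove these statements,
with all the accompanying complexity bounds. They also show that $k$ may be
any natural number, with the factor $2^{3\K(\PP)+\OO(1)}$.

The work lies in making the replacing model complex while the whole dataset
remains simple. In \cite{Bubble}, two programs read prefixes of the halting
probability $\Omega$, and the second selects the $BB(m)$-th distinct
replacing model. A third program recovers this rank from the model. The
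proof then balances several parameters through chains of inequalities and
appeals to the incompressibility of $\Omega$. Our observation is that the
code of a model is itself a number, and that every number beyond $BB(m)$
has complexity greater than $m$. It is therefore enough to wait for the
first replacing model with a large code.

Two points in the wording of \cite{Bubble} need care. First, its conditions
are stated for the performance measure but are used as conditions on the
learning algorithm. Secondly, the constant in its definition of
unpredictability is declared independent of $\PP$ and $\Da$, but is chosen
from them in the proof. On both points we follow the proof. We do not prove
the literal version of the existence claim, since it is false
(Proposition~\ref{propLimits}).

Section~\ref{secBackground} recalls the tools and the earlier work.
Section~\ref{secLearning} describes the learning framework, and
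Section~\ref{secDeceivers} defines unpredictable deceivers. The whole proof
is in Section~\ref{secResults}. Section~\ref{secDiscussion} discusses what
the proof uses and gives the counterexamples.

\section{Background}\label{secBackground}

\subsection{Basic concepts in algorithmic information theory}

Finite objects, including datasets, models and programs, are identified
with their codes in $\mathbb{N}$. Fix an optimal universal prefix machine
$\UU$. Let $\K(x)$ be the length of a shortest program for $x$, let
$\K(x\mid w)$ be its conditional version, and let
$\QQ(x)=\sum_{\UU(p)=x}2^{-|p|}$ be the universal a priori probability.
Constants hidden in $\OO(\cdot)$ depend only on $\UU$ and on the fixed
encodings and enumerations. We use the following textbook facts
\cite{LiVitanyi,SUV}.
\begin{itemize}
\item[(K1)] $\K(f(x_1,\dots,x_l))\leq\K(x_1)+\dots+\K(x_l)+\OO(1)$ for each
  fixed partial computable function $f$.
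\item[(K2)] $\K(x)\leq\K(w)+\K(x\mid w)+\OO(1)$.
\item[(K3)] $\K(j)\leq 2\log_2(j+1)+\OO(1)\leq j+\OO(1)$ for
  $j\in\mathbb{N}$, and $\K(p)\leq|p|+\OO(1)$ for every halting program $p$.
\item[(K4)] $2^{-\K(x)}\leq\QQ(x)\leq 2^{-\K(x)+\OO(1)}$ (the coding
  theorem).
\end{itemize}

For an integer $n$, let $BB(n)$ be the least natural number that exceeds
the outputs of all halting programs of length at most $n$. This is the
function used in \cite{Bubble}, with the value $0$ when there is no such
program. It is non-decreasing and unbounded, and by its definition
\begin{equation}\label{eqLarge}
  x\geq BB(n)\quad\Longrightarrow\quad\K(x)>n .
\end{equation}

\subsection{Simple data that defeat an algorithm}

Building data against a given learner goes back to Putnam's diagonal
argument \cite{Putnam}. Legg \cite[Lemma~3.3]{Legg} noted that the
defeating sequence is no more complex than the predictor, up to a constant.
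Li and Vit\'anyi \cite{Average} used the short description of a first
worst-case input to show that it has a large universal probability, and
Everitt et al.\ \cite{Everitt} carried this method over to optimisation.
Our searches belong to this tradition. The use of a slowest halting program
in Lemma~\ref{lemBB} is also standard; see \cite[Section~1.2]{SUV} and, for
prefix machines, \cite{BienvenuShen,Andreev}.

From \cite{Bubble} we keep the framework, the plan of choosing first the
available data and then the fresh data, and the final comparison of
probabilities. Property~\eqref{eqLarge} appears there as well, applied to
sizes and ranks. The later papers \cite{Zemblanity,Nomic} discuss the
consequences of the theorem and refer to \cite{Bubble} for its proof. We
know of no other proof.

\section{Computability-theoretic setting}\label{secLearning}

We recall the part of \cite[Section~3]{Bubble} that the theorems need.

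\subsection{Datasets and their source}

A dataset $\DD$ is a finite object with a computable size $|\DD|$. The
possible \emph{available datasets} $\Da$ can be computably enumerated.
Given $\Da$, so can its \emph{continuations} $\Dt=(\Da,\Dn)$, where $\Dn$
is the fresh data. A source is \emph{universally distributed} if
$\Pr[\DD]=\gamma\,\QQ(\DD)$ for every dataset $\DD$, with a normalising
constant $\gamma>0$.

\subsection{Learning algorithms and optimal models}

A formal theory and a performance measure supply a decidable test of
whether a model is \emph{optimal} for a dataset. A \emph{learning
algorithm} $\PP$ is a program that returns a model on every dataset. As in
\cite{Bubble}, its code includes the theory, the test, the division into
training, validation and test sets, and any pseudo-random generator.

We say that $\PP$ \emph{succeeds} on $\DD$ if the model it returns is
optimal for $\DD$. When $\PP$ succeeds on $\Da$ and on $\Dt$, we write
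$\Ma$ and $\Mt$ for the two models. In \cite{Bubble} they are denoted by
$\mathrm{M}_{(\PP,\Da)}$ and $\mathrm{M}_{(\PP,\Dt)}$, and optimality for
$\Dt$ is called \emph{global} optimality.

\section{Deceiving datasets and unpredictable models}\label{secDeceivers}

\begin{definition}[Unpredictable deceiver]\label{defDeceiver}
A continuation $\Dt$ of $\Da$ is \emph{deceiving} if $\PP$ succeeds on both
datasets and $\Ma$ is not optimal for $\Dt$. If, in addition,
\[
  C<\K(\Mt)\qquad\text{and}\qquad
  \K\big(\Mt\mid\langle\Da,\PP,\Ma\rangle\big)\geq\K(\Mt)-C,
\]
then $\Da$ is a \emph{$C$-unpredictable deceiver} in $\Dt$.
\end{definition}

These are Definitions~4.1--4.3 of \cite{Bubble}, with the constant
displayed. The proof of Theorem~5.5 there obtains the two inequalities with
\begin{equation}\label{eqSourceC}
  C=\K(\PP)+\K(\Da)+\K(\Ma)+\OO(1).
\end{equation}
Our constant will be no larger, up to $\OO(1)$, and it will be fixed before
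the fresh data are chosen. Note that the deceiving continuations of $\Da$
can be enumerated from $\PP$ and $\Da$.

\begin{definition}[Standing premises]\label{defAdmissible}
A learning algorithm $\PP$ is \emph{admissible} if:
\begin{itemize}
\item[(A1)] it succeeds on arbitrarily large available datasets;
\item[(A2)] whenever it succeeds on $\Da$, the deceiving continuations of
  $\Da$ yield infinitely many distinct models $\Mt$.
\end{itemize}
\end{definition}

The original proof relies on both premises. Under the name of
non-triviality, (A2) is asserted in Section~4 of \cite{Bubble}, and
Lemma~5.4 there uses it to reach the $BB(m)$-th distinct model. Under the
name of extensibility, Lemma~5.3 there uses the following strengthening of
(A1), for all large $n$:
\begin{itemize}
\item[($\mathrm{E}_n$)] $\PP$ succeeds on some $\Da$ with
  $|\Da|\geq BB(n)$ and $\K(\Ma)\leq n$.
\end{itemize}
This holds for all large $n$ if $\PP$ returns one and the same optimal
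model on arbitrarily large datasets. We use ($\mathrm{E}_n$) only for the
side condition $\K(\Ma)\leq n$, for which it is plainly necessary.

Admissibility involves neither complexity nor probability. For example,
suppose that models are total functions, that data points are unrestricted,
and that optimality is a bound on the mean squared error. One distant data
point then refutes any finite set of models at once, so every algorithm
that always succeeds is admissible.

\section{A deceiving dataset from two thresholds}\label{secResults}

The construction has two thresholds: $BB(n)$ for the size of the available
dataset, and $BB(m)$ for the code of the globally optimal model. The
following lemma says that both together cost little more than the larger
one.

\begin{lemma}\label{lemBB}
If $0\leq n\leq m$, then
$\K\big(\langle n,BB(n),BB(m)\rangle\big)\leq m+\K(m-n)+\OO(1)$.
\end{lemma}

\begin{proof}
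Apart from finitely many values of $m$, some program of length at most $m$
halts. Let $p$ be a slowest one. From $p$, $m-|p|$ and $m-n$ we recover $m$
and $n$. Running all programs of length at most $m$ for as many steps as
$p$ takes then gives all their outputs, and hence $BB(n)$ and $BB(m)$. By
(K1) and (K3), the cost is at most $|p|+(m-|p|)+\K(m-n)+\OO(1)$.
\end{proof}

In the next theorem, $n$ sets the size of the available dataset, and $r$
sets how many bits about the globally optimal model the algorithm must
lack.

\begin{theorem}\label{thmDeceiver}
There is a constant $c\in\mathbb{N}$ with the following property. Let $\PP$
be an admissible learning algorithm, let $n,r\in\mathbb{N}$, and put
$C=n+\K(\PP)+c$ and $m=C+r$. Then there is a dataset $\Dt=(\Da,\Dn)$ such
that:
\begin{enumerate}
\item $|\Da|\geq BB(n)$ and $\K(\Da)\leq n+\K(\PP)+\OO(1)$, and also
  $\K(\Ma)\leq n$ if \textup{($\mathrm{E}_n$)} holds;
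\item $\Da$ is a $C$-unpredictable deceiver in $\Dt$, and
  $\K\big(\Mt\mid\langle\Da,\PP,\Ma\rangle\big)>r$;
\item the globally optimal model satisfies
  \begin{align*}
    m<\K(\Mt)&\leq\K(\Dt)+\K(\PP)+\OO(1)\\
             &\leq m+\K(m-n)+2\K(\PP)+\OO(1);
  \end{align*}
\item $\K(\Dt)\leq n+3\K(\PP)+2r+\OO(1)$, and hence
  \[
    |\Da|\geq BB\big(\K(\Dt)-3\K(\PP)-2r-\OO(1)\big).
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
Search for an available dataset of size at least $BB(n)$ on which $\PP$
succeeds. If ($\mathrm{E}_n$) holds, require also, by dovetailing, that
some program of length at most $n$ outputs its model. The search ends, by
(A1) or ($\mathrm{E}_n$). Let $\Da$ be the first dataset found, and let
$w=\langle\Da,\PP,\Ma\rangle$. Both are computed from $\PP$, $n$, $BB(n)$
and one bit telling which search was run. By (K1) and Lemma~\ref{lemBB}
with equal parameters, both have complexity at most $n+\K(\PP)+\OO(1)$.
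This proves item~(1). By (K2), it also lets us fix $c$, independently of
$\PP$, $n$ and $r$, so that
\begin{equation}\label{eqLoss}
  \K(x\mid w)\geq\K(x)-C\qquad\text{for every }x.
\end{equation}

Now let $\Dt$ be the first deceiving continuation of $\Da$ whose model has
a code $\Mt\geq BB(m)$. It exists by (A2), because only finitely many codes
are smaller. By \eqref{eqLarge} we have $\K(\Mt)>m=C+r$, so \eqref{eqLoss}
with $x=\Mt$ proves item~(2).

Finally, $\Dt$ is computed from $\PP$, $n$, $BB(n)$, $BB(m)$ and the same
bit. By (K1) and Lemma~\ref{lemBB},
\[
  \K(\Dt)\leq\K(\PP)+m+\K(m-n)+\OO(1).
\]
Item~(3) follows because $\Mt$ is computed from $\PP$ and $\Dt$. Item~(4)
follows from (K3), since $m-n=\K(\PP)+c+r$.
\end{proof}

With $r=0$, this contains every clause of Theorem~5.5 of \cite{Bubble}.
Item~(1) gives the bounds required there of the available dataset, with a
term $\K(n)$ to spare. Item~(2) gives unpredictability, and $C$ is at most
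the constant \eqref{eqSourceC} plus $\OO(1)$, because \eqref{eqLarge} gives
$\K(\Da)\geq n-\OO(1)$. Item~(3) gives the bounds required of the globally
optimal model, with $\K(\Da)$ to spare at both ends, since
$\K(m-n)=\OO(\log m)$. Item~(4) gives \eqref{eqSource}. In \cite{Bubble},
$n$ is taken of the order of $\K(\PP)$, and for that choice
$C=\OO(\K(\PP))$.

\subsection{Probability of deceiving datasets of every size}

It remains to compare the deceiver with the other large datasets. Their
size alone forces them to be almost as complex as it is.

\begin{theorem}\label{thmProbability}
Let the source be universally distributed.
\begin{enumerate}
\item Let $\Dt$ be any dataset, let $b$ be an integer, and let
  $k\geq BB(\K(\Dt)-b)$. Then every dataset $\DD$ with $|\DD|\geq k$
  satisfies
  \[
    \Pr[\DD]\leq 2^{\,b+\OO(1)}\Pr[\Dt].
  \]
\item Let $\PP$ be admissible and let $k,r\in\mathbb{N}$. Then there is a
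  dataset $\Dt$ as in Theorem~\ref{thmDeceiver}, whose unpredictable
  deceiver has size $|\Da|\geq k$, such that every dataset $\DD$ with
  $|\DD|\geq k$ satisfies
  \[
    \Pr[\DD]\leq 2^{\,3\K(\PP)+2r+\OO(1)}\Pr[\Dt].
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By (K1) and \eqref{eqLarge}, we have
$\K(\DD)+\OO(1)\geq\K(|\DD|)>\K(\Dt)-b$. Then (K4) gives
$\QQ(\DD)\leq 2^{\,b+\OO(1)}\QQ(\Dt)$.

(2) Apply Theorem~\ref{thmDeceiver} with the least $n\in\mathbb{N}$ such
that $BB(n)\geq k$. Then $|\Da|\geq k\geq BB(n-1)$, so part~(1) applies
with $b=\K(\Dt)-n+1\leq 3\K(\PP)+2r+\OO(1)$.
\end{proof}

Theorem~5.6 of \cite{Bubble} is part~(1) with $b=\OO(\K(\PP))$, applied to
any unpredictably deceiving dataset that satisfies \eqref{eqSource}. This
step does not depend on how the constant $C$ is read.
Theorem~\ref{thmDeceiver} supplies such datasets, and part~(2) removes the
restriction on $k$.

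\section{Discussion}\label{secDiscussion}

The proof uses \eqref{eqLarge} twice. A large code makes the globally
optimal model complex, and a large size makes every competing dataset
complex. The deceiver stays simple because it is found by a search.

Even Lemma~\ref{lemBB} can be omitted if one only wants the range
$n=\OO(\K(\PP))$ treated in \cite{Bubble}. The definition of $BB$ gives
$\K(BB(j))\leq j+\OO(1)$ at once, so the same two searches yield
\[
  \K(w)\leq\K(\PP)+n+\K(n)+\OO(1),\qquad
  \K(\Dt)\leq\K(\PP)+\K(\Da)+m+\OO(1).
\]
With $r=0$ and $C$ enlarged by $\K(n)$, all these quantities are
$\OO(\K(\PP))$, and \eqref{eqSource} follows. The lemma serves to keep the
factor in Theorem~\ref{thmProbability} bounded as the size grows.

\subsection{Why the statement cannot be read more strictly}

The following examples play no part in the proof. They account for the two
points raised in Section~\ref{secIntro}.

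Let datasets be non-empty finite sequences of points in $\mathbb{Q}^2$, and
let $\bar y(\DD)$ be the mean of the targets in $\DD$. Models are constant
functions with a value $q\in\mathbb{Q}$. The performance measure is the
excess mean squared error $(q-\bar y(\DD))^2$, and a model is optimal if
this is at most $1$. Further points can move the mean anywhere or leave it
unchanged, so the measure is non-trivial and extensible in the sense of
\cite[Section~3.3]{Bubble}. Let $\PP_N$ return the optimal model with the
least code $\geq N$, and let $\PP_{size}$ return the optimal model with the
least code $\geq|\DD|$.

\begin{proposition}\label{propLimits}
In this setting:
\begin{enumerate}
\item the algorithm that always returns $q=0$ has no unpredictable
  deceiver;
\item $\PP_N$ and $\PP_{size}$ are admissible, $\PP_N$ satisfies
  \textup{($\mathrm{E}_n$)} for all large $n$, and $\PP_{size}$ satisfies
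  it for no $n$;
\item for every $C$ there is $N$ such that $\PP_N$ has no $C$-unpredictable
  deceiver, and $\PP_{size}$ has none of size at least $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) A deceiving continuation requires $\Mt\neq\Ma$.

(2) Infinitely many models are optimal for each dataset, so both algorithms
are total and always succeed. Moving the mean by $3,6,9,\dots$ refutes
$\Ma$ and yields pairwise distinct models. The output of $\PP_N$ depends
only on the mean, so it is the same on arbitrarily large datasets. For
$\PP_{size}$, the inequalities $\Ma\geq|\Da|\geq BB(n)$ give $\K(\Ma)>n$.

(3) We use the conditional coding theorem \cite{LiVitanyi,SUV}: if
$\mu(x\mid z)\geq 0$ is lower semicomputable and $\sum_x\mu(x\mid z)\leq 1$
for all $z$, then $\K(x\mid z)\leq-\log_2\mu(x\mid z)+\OO(1)$. Given
$z=\langle y,j\rangle$, approximate from below the weights $2^{\,j-\K(x)}$
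for $x\geq y$, and stop before their total would exceed $1$. This defines
one such $\mu$.

Since $\sum_x2^{-\K(x)}\leq 1$, for each $j$ there is $N$ with
$\sum_{x\geq N}2^{-\K(x)}\leq 2^{-j}$. For $y\geq N$ the approximation is
never stopped. Hence, for all $x\geq y\geq N$,
\[
  \K(x\mid y)\leq\K(x\mid\langle y,j\rangle)+\K(j)+\OO(1)
  \leq\K(x)-j+\K(j)+\OO(1).
\]
Take $x=\Mt$, with $y=N$ for $\PP_N$ and $y=|\Da|$ for $\PP_{size}$. In
each case $x\geq y$, and a fixed procedure reads $y$ from
$w=\langle\Da,\PP,\Ma\rangle$. Therefore
$\K(\Mt)-\K(\Mt\mid w)\geq j-\K(j)-\OO(1)$, which by (K3) exceeds $C$ when
$j$ is large enough.
\end{proof}

By item~(1), conditions on the performance measure alone do not suffice. By
item~(2), the side condition $\K(\Ma)\leq n$ is not automatic. By item~(3),
the constant $C$ must be allowed to depend on the learning algorithm and,
if all sizes are to be covered, on the size of the available data.

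\end{document}
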